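# The Length of Near-Optimal Identification Experiments for Stable Linear Systems, and Their Transfer from a Similar System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without noise, a linear system with $n$ states and $m$ inputs can be identified from $n+m$ samples. With noise, accuracy depends on the Gram matrix of the data, and a short experiment may need far more input energy than a long one. For every stable, controllable system started from rest, we determine up to absolute constants the length at which this loss ends. It is a number $D$ read from the singular values of the resolvent. Any collection of trajectories can be replaced by one trajectory of length $O(D/\varepsilon^4)$, with a Gram matrix at least as large and at most $1+\varepsilon$ times the energy. Conversely, for some required Gram matrix, length $L$ multiplies the energy by at least a constant times $(D/L)^2$. The poles determine $D$ within a factor $O(1+\log m)$, and the experiment can be designed on a sufficiently similar system. The construction of optimal length is existential, and an explicit algorithm loses a factor $O(\log 2D)$.

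## 1 Introduction

Collecting data from a plant is expensive, especially when the plant is slow. Transfer identification reduces this burden by using abundant data from a similar system [1, 2]. Mukesh and Chakraborty [1] complete the subspace spanned by the true data with directions from the similar system. If each sample adds a dimension, their model is exact after $n+m$ steps. They leave the noisy case open. There, a direction is useful only if it is excited strongly enough, so counting dimensions no longer answers their motivating question: how long must the true plant be tested?

Existing work answers parts of this question. Rank conditions are settled in [3, 4], and [5] bounds the singular values of the data under a quantitative excitation condition. Classical input design finds the least energy for a prescribed accuracy as the experiment becomes long [6, 7]. Finite experiments have been designed by convex relaxation [8] and with periodic inputs [9], and the speed of worst-case identification is studied in [10].

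The closest work is that of Peregudin and Dinh [11], on error tolerance in data-driven stabilization. Plant-independent inputs of length about $mn$ achieve a fixed fraction of the best tolerance when the spectrum is bounded and well separated near the unit circle. For slowly actuated families $A=I+hG$, a duration of order $1/h$ is necessary and sufficient. Their criterion differs from ours. To our knowledge, no earlier result gives the length of a near-optimal experiment for each plant with constants independent of the plant and its dimensions.

For stable, controllable plants started from rest, we prove the following.

1. One trajectory of length $O(D/\varepsilon^4)$ meets any requirement on the Gram matrix with $1+\varepsilon$ times the least possible energy (Theorem 1).
2. Every plant has a requirement for which near-optimal energy needs length of order $D$ (Theorem 2).
3. Up to a factor $O(1+\log m)$, $D$ is a peak density of the poles (Theorem 3).
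4. An input designed on a sufficiently similar system is near-optimal for the true one, in both energy and worst-case length (Theorem 4).
5. Semidefinite programs and eigendecompositions give such an input with an extra logarithm in the length (Theorem 5).

The difficulty is that an optimal input spectrum is a matrix at each frequency, whereas one trajectory supplies only one direction per frequency. We sweep along the frequency axis, release the dominant part of the energy, and carry the rest forward. The key estimate bounds the information lost in transit. A fixed-point argument compensates for that loss in advance.

The last rounding step uses the theorem of Marcus, Spielman and Srivastava [13], iterated as in [14, 15]. For freely chosen samples, the analogous compression is spectral sparsification [12]. Our lower bound adapts Landau's counting argument [16].

## 2 Problem Setup

Throughout, $C,c>0$ are absolute constants that may change between occurrences, and $a\asymp b$ means $ca\le b\le Ca$. Singular values $\sigma_j$ are in decreasing order. Integrals without limits are over $[0,1]$, and $\|\cdot\|_\infty$ is the supremum over frequency of the spectral norm.

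### 2.1 True and similar system

We consider systems
$$x(t+1)=Ax(t)+Bu(t),\qquad x(0)=0,\tag{1}$$
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The true system $(A_T,B_T)$ is unknown. As in [1], the similar system $(A_S,B_S)$ is known from abundant data. Outside Section 5 we study one pair $(A,B)$.

**Assumption 1.** $A$ is Schur stable and $(A,B)$ is controllable.

### 2.2 Data matrices

Put $z(t)=(x(t),u(t))\in\mathbb R^\Lambda$, where $\Lambda=n+m$. An *experiment of length $L$* has data matrix $Z=[z(0)\ \cdots\ z(L-1)]$ and energy $\sum_{t<L}\|u(t)\|^2$. A *data set* is a finite collection of experiments of any lengths. Their matrices are concatenated and their energies are added.

The data *meet the requirement* $\Sigma\succeq0$ if $ZZ^\top\succeq\Sigma$. This is exactly a guarantee of accuracy under noise. Let $\Theta=[A\ B]$, and suppose that the equation errors have total norm at most $\omega>0$. If the recorded data meet $\Sigma$, least squares satisfies
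$$\|(\hat\Theta-\Theta)\Sigma^{1/2}\|_F\le\|(\hat\Theta-\Theta)Z\|_F\le\omega.\tag{2}$$
If error-free data do not meet $\Sigma$, some $b$ has $\|b^\top Z\|\le\omega<\|b^\top\Sigma^{1/2}\|$. For a unit vector $a$, both models $\Theta\pm ab^\top$ are then consistent with the data and the noise bound. No estimate is within weighted distance $\omega$ of both.

### 2.3 Problem formulation and preliminaries

Let $\mathcal E_L(\Sigma)$ be the least energy of an experiment of length $L$ that meets $\Sigma$, or $\infty$ if none does. It is nonincreasing in $L$. Let $\mathcal E_\infty(\Sigma)$ be the infimum over all data sets.

**Problem 1.** (a) Find the least $L$ such that $\mathcal E_L(\Sigma)\le2\mathcal E_\infty(\Sigma)$ for all $\Sigma$. (b) Design such experiments for the true system using only the similar one.

Let $W=\sum_{k\ge0}A^kBB^\top(A^\top)^k$. We replace $x$ by $W^{-1/2}x$, which only relabels the requirements. Then
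$$z(t)=Fz(t-1)+Gu(t),\quad F=\begin{bmatrix}W^{-1/2}AW^{1/2}&W^{-1/2}B\\0&0\end{bmatrix},\quad G=\begin{bmatrix}0\\I\end{bmatrix},$$
with $z(-1)=0$ and $FF^\top+GG^\top=I$. Write
$$e_\theta=e^{-2\pi i\theta},\qquad R(\theta)=(I-e_\theta F)^{-1},\qquad H(\theta)=R(\theta)G.$$

**Definition 1 (Mode density).**
$$D=\max_\theta\ \max_{1\le j\le\Lambda}\ j\,\sigma_j(R(\theta)).$$

Informally, $j$ modes with time constant $s$ at a common frequency contribute $js$.

For a complex matrix $Y$ with $\Lambda$ columns and a Hermitian $\Gamma$, define
$$\langle\Gamma\rangle_Y=\operatorname{tr}(Y\Gamma Y^*),\qquad \mathcal N(\Gamma)=\sup\{\langle\Gamma\rangle_Y:\|YH\|_\infty\le1\}.$$
By Parseval's identity, $\|YZ\|_F^2$ is at most $\|YH\|_\infty^2$ times the energy. Hence
$$\mathcal N(\Sigma)\le\mathcal E_\infty(\Sigma).\tag{3}$$

**Lemma 1.**

(i) $HH^*=R+R^*-I$ and $\int HH^*=I$. Moreover $\|H\|_\infty^2\le2D$, $\Lambda\le2D$ and $\mathcal N(I)\le m$.

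(ii) If $\|YH\|_\infty\le1$, then $O=YR$ satisfies $\int O^*O\preceq I$ and $\|O(\theta)x\|^2\le2\|x\|\,\|R(\theta)x\|$.

(iii) Any $z$ can be steered to any $z'$ in $\lceil4D\rceil$ steps with energy at most $4(\|z\|^2+\|z'\|^2)$.

(iv) $\|H(\theta')^*H(\theta)\|\le2/|e_\theta-e_{\theta'}|$.

*Proof.* See the Appendix. ∎

## 3 Incremental Spectra

Fix an integer $N\ge40D$, and put $\theta_k=(k+\frac14)/N$ and $H_k=H(\theta_k)$. A *spectrum* is a list $\mu=(\mu_1,\dots,\mu_N)$ of positive semidefinite complex $m\times m$ matrices. Its energy and information are
$$|\mu|=\sum_k\operatorname{tr}\mu_k,\qquad\mathcal I(\mu)=\sum_kH_k\mu_kH_k^*.$$
It is *simple* if every $\mu_k$ has rank at most one.

### 3.1 From spectra to trajectories

**Lemma 2.** For every Hermitian $\Gamma$, some spectrum satisfies $\mathcal I(\mu)\succeq\Gamma$ and $|\mu|\le(1+20D/N)\mathcal N(\Gamma)$.

*Proof.* For $M=YH$ and $O=YR$, differentiation gives
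$$M'=-2\pi i\,e_\theta\,OFH.\tag{4}$$
Lemma 1 yields $\|M'\|_\infty\le4\pi D\|M\|_\infty$. Every frequency is within $1/(2N)$ of the grid, so
$$\|M\|_\infty^2\le(1+20D/N)\max_k\|YH_k\|^2.$$
Let $a=(1+20D/N)\mathcal N(\Gamma)$. The minimax theorem, applied in the variables $\mu$ and $Y^*Y$, gives
$$\max_{|\mu|\le a}\min_{\|Y\|_F=1}\langle\mathcal I(\mu)-\Gamma\rangle_Y=\min_{\|Y\|_F=1}\Big(a\max_k\|YH_k\|^2-\langle\Gamma\rangle_Y\Big)\ge0.\qquad∎$$

**Lemma 3.** Given simple spectra $Q^1,\dots,Q^r$, there is a real experiment of length $5rN$ with $ZZ^\top\succeq\operatorname{Re}\sum_l\mathcal I(Q^l)$ and energy at most $(1+4D/N)\sum_l|Q^l|$.

*Proof.* For $Q=(v_kv_k^*)$, take
$$u(t)=(2N)^{-1/2}\operatorname{Re}\sum_kv_ke^{2\pi i\theta_kt}.$$
The frequencies $\pm\theta_k$ are distinct multiples of $1/(4N)$ modulo one. Over a period of $4N$ steps, the steady state therefore has energy $|Q|$ and Gram matrix $\operatorname{Re}\mathcal I(Q)$. This matrix has trace at most $2D|Q|$, so some point of the orbit has $\|z\|^2\le D|Q|/(2N)$.

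For each spectrum in turn, steer to that point by Lemma 1(iii) and run one period. Each point enters at most two steering costs, which gives the energy bound. The additional samples only increase $ZZ^\top$. ∎

### 3.2 Carrying energy along the frequency axis

A *sweep* is a recursion between positive semidefinite matrices,
$$\tilde P_k=P_{k-1}+\mu_k=P_k+Q_k,\qquad k=1,\dots,qN,\tag{5}$$
with $q\in\{1,2\}$ laps. The part $Q_k$ is released at $\theta_k$, and $P_k$ is carried forward. The sweep is *closed* if $P_{qN}=P_0$. In that case indices are cyclic, energy is conserved, and
$$\sum_kH_k(Q_k-\mu_k)H_k^*=\sum_kJ_k,\qquad J_k:=H_{k+1}P_kH_{k+1}^*-H_kP_kH_k^*.\tag{6}$$
We measure the loss by
$$V(Y)=\sum_k|\langle J_k\rangle_Y|+\frac1N\sum_k\langle H_kP_kH_k^*\rangle_Y.$$

Let $\|X\|_{[l]}^2$ be the sum of the $l$ largest squared singular values of $X$.

**Lemma 4.** Let $K\ge40D$, let $\mathcal J$ be an interval of length $\ell\le2$, and let $l\le K\ell$. If $\|YH\|_\infty\le1$, then both $\int_{\mathcal J}\|YR\|_{[l]}^2$ and $\int_{\mathcal J}\|H\|_{[l]}^2$ are at most $16\ell\sqrt{KD}$.

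*Proof.* Put $O=YR$ and $s=\sqrt{D/K}/\ell$. A subscript $0$ denotes evaluation at the midpoint of $\mathcal J$. Let $\Pi$ project onto the right singular vectors of $R_0$ with singular value above $s$. Then $\operatorname{rank}\Pi\le D/s$ and $\|R_0\Pi^\perp\|\le s$.

The resolvent identity $R_0=R(\theta)[I+(e_0-e_\theta)FR_0]$ gives
$$O(\theta)\big[I+(e_0-e_\theta)FR_0\Pi^\perp\big]=O(\theta)\Pi+O_0\Pi^\perp.$$
On $\mathcal J$ the bracket is within $\pi\ell s\le\frac12$ of the identity. Lemma 1(ii) gives $\|O_0\Pi^\perp\|^2\le2s$. The two terms on the right have orthogonal row spaces, so
$$\|O(\theta)\|_{[l]}^2\le4\|O(\theta)\Pi\|_F^2+8ls.$$
By Lemma 1(ii), the integral over $\mathcal J$ is at most $8D/s+8K\ell^2s=16\ell\sqrt{KD}$.

The same proof applies to $H^*=G^\top R^*$, with $R^*$ and $F^\top$ in place of $R$ and $F$. Lemma 1(i) supplies the two bounds needed. ∎

**Definition 2 (Thin sweep).** A closed sweep is *$K$-thin with levels $p_k\ge0$* if $P_k\preceq p_kI$ and the following holds for every $h>0$. Whenever $k$ belongs to a maximal cyclic run of $r$ consecutive indices with level above $h$, the matrix $P_k$ has at most $Kr/N$ eigenvalues above $2h$.

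**Lemma 5 (Cost of transport).** For a $K$-thin sweep with $K\ge40D$, there is a spectrum $\nu$ such that
$$V(Y)\le\langle\mathcal I(\nu)\rangle_Y\quad\text{for all }Y,\qquad|\nu|\le10^3\,\frac{\sqrt{KD}}N\sum_kp_k.$$

*Proof.* For $\theta\in[\theta_k,\theta_{k+1})$, let $\Pi=\Pi(\theta,h)$ be the spectral projector of $P_k$ for the eigenvalues above $2h$. Then $P_k=2\int_0^\infty\Pi\,dh$. Let $\tilde\Pi$ project onto the range of $FH\Pi$. By (4) and the Cauchy–Schwarz inequality,
$$2|\operatorname{tr}(M'\Pi M^*)|\le2\pi\big(\|YR\tilde\Pi\|_F^2+\|YH\Pi H^*\|_F^2\big).$$
The number $\langle J_k\rangle_Y$ is the increment of $\operatorname{tr}(MP_kM^*)$ over $[\theta_k,\theta_{k+1}]$. Hence $V(Y)\le\langle\Gamma\rangle_Y$, where
$$\Gamma=4\pi\int_0^\infty\!\!\int_0^q\big(R\tilde\Pi R^*+(H\Pi H^*)^2\big)\,d\theta\,dh+\frac1N\sum_kH_kP_kH_k^*$$
does not depend on $Y$.

Now let $\|YH\|_\infty\le1$ and fix $h$. The projector $\Pi$ vanishes outside the intervals corresponding to the runs. On such an interval, of length $\ell=r/N$, both $\Pi$ and $\tilde\Pi$ have rank at most $K\ell$. By Lemma 4, this interval contributes at most $32\ell\sqrt{KD}$ to the inner integral in $\langle\Gamma\rangle_Y$.

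The total length of these intervals, integrated over $h$, is $\bar p=N^{-1}\sum_kp_k$. The last term of $\Gamma$ contributes at most $m\bar p\le\sqrt{KD}\,\bar p$. Thus
$$\mathcal N(\Gamma)\le(128\pi+1)\sqrt{KD}\,\bar p,$$
and Lemma 2 provides $\nu$. ∎

### 3.3 Compression into one trajectory

We need the following selector form of the Kadison–Singer theorem, with the energy kept fixed.

**Lemma 6.** Let $Q$ be a spectrum and $S=\mathcal I(Q)$. Suppose that $\operatorname{tr}(S^\dagger H_kQ_kH_k^*)\le\beta$ for all $k$, where $21\sqrt\beta\le\frac12$. Then some simple spectrum $Q'$ satisfies $|Q'|=|Q|$ and $\mathcal I(Q')\succeq(1-21\sqrt\beta)S$.

*Proof.* See the Appendix. ∎

**Theorem 1 (Compression).** Under Assumption 1, let $0<\varepsilon\le1$ and $L\ge CD/\varepsilon^4$. Then, for every $\Sigma\succeq0$,
$$\mathcal E_L(\Sigma)\le(1+\varepsilon)\mathcal E_\infty(\Sigma),\qquad\mathcal E_\infty(\Sigma)=\mathcal N(\Sigma).$$

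*Proof.* We may assume $\Sigma\ne0$ and scale so that $\mathcal N(\Sigma)=1$. Set
$$\alpha=\frac\varepsilon{10},\qquad\eta=\Big(\frac\alpha{30}\Big)^2,\qquad N=\Big\lceil\frac{2\cdot10^7D}{\eta\alpha^2}\Big\rceil,\qquad K=2\eta N.$$
Lemma 2 gives $\mu^0$ with $\mathcal I(\mu^0)\succeq\Sigma$ and $|\mu^0|\le1+\alpha$.

*Step 1: a continuous thin sweep.* Take $q=1$. Let $p_k\ge0$ be the unique solution of $\operatorname{tr}(\tilde P_k-p_kI)_+=\eta p_k$, and release
$$Q_k=(\tilde P_k-p_kI)_+.$$
Thus $P_k$ is $\tilde P_k$ with its eigenvalues clipped at $p_k$. All these quantities are continuous in $(\mu,P_0)$.

We claim that this sweep is $K$-thin whenever it is closed. Fix $h$ and put $\phi(x)=\min\{(x-h)_+,h\}$. Adding a positive semidefinite matrix does not decrease $\operatorname{tr}\phi(\cdot)$. Clipping leaves it unchanged if $p_k\ge2h$, and otherwise decreases it by at most $\eta p_k\le2\eta h$. It is zero after any step with level at most $h$.

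Within a run of length $r<N$, it follows that $\operatorname{tr}\phi(P_k)\le2\eta hr$. Hence $P_k$ has at most $2\eta r=Kr/N$ eigenvalues above $2h$. For $r=N$, use $m\le K$.

*Step 2: compensation in advance.* Consider the compact convex set of pairs $(\nu,P_0)$ with $|\nu|\le\alpha$, $P_0\succeq0$ and $\operatorname{tr}P_0\le2m/\eta$. For each pair, run the sweep from $P_0$ with $\mu=\mu^0+2\nu$. Since $|\mu|\le1+3\alpha\le2$,
$$(1+\eta/m)\operatorname{tr}P_N\le\operatorname{tr}\tilde P_N\le\operatorname{tr}P_0+2,$$
so $\operatorname{tr}P_N\le2m/\eta$.

Map $(\nu,P_0)$ to the set of pairs $(\nu',P_N)$ in which $\nu'$ minimizes
$$\max_{\|Y\|_F=1}\big(V(Y)-\langle\mathcal I(\nu')\rangle_Y\big)\quad\text{subject to }|\nu'|\le\alpha.\tag{7}$$
The objective is jointly continuous, and convex in $\nu'$. This correspondence therefore has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point.

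At the fixed point the sweep is closed, so $\eta\sum_kp_k=|Q|=|\mu|\le2$. Lemma 5 supplies a spectrum of energy at most $4000\sqrt{D/K}\le\alpha$ for which (7) is nonpositive. Since $\nu$ is a minimizer, $V(Y)\le\langle\mathcal I(\nu)\rangle_Y$ for all $Y$. With $S=\mathcal I(Q)$, identity (6) now gives
$$S\succeq\mathcal I(\mu^0)+\mathcal I(\nu)\succeq\Sigma,\qquad V(Y)\le\langle S\rangle_Y.\tag{8}$$

*Step 3: each frequency contributes little.* Fix $Y$, and put $a_k=\langle H_kP_kH_k^*\rangle_Y$ and $b_k=\langle H_kQ_kH_k^*\rangle_Y$. By (5),
$$a_k\le a_{k+1}+b_{k+1}+|\langle J_k\rangle_Y|.$$
Iterate this from $k$ to the first index at which $a$ is smallest. That value is at most the average of $a$, so
$$a_k+b_k\le\langle S\rangle_Y+V(Y)\le2\langle S\rangle_Y.$$
In other words, $H_k\tilde P_kH_k^*\preceq2S$.

Let $(\lambda_l,v_l)$ be orthonormal eigenpairs of $\tilde P_k$. Then $\lambda_l\,v_l^*H_k^*S^\dagger H_kv_l\le2$, and therefore
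$$\operatorname{tr}(S^\dagger H_kQ_kH_k^*)\le2\sum_{\lambda_l>p_k}\frac{\lambda_l-p_k}{\lambda_l}\le2\eta.$$

*Step 4: rounding.* Since $21\sqrt{2\eta}\le\alpha$, Lemma 6 and (8) give a simple spectrum of energy at most $1+3\alpha$ and information at least $(1-\alpha)\Sigma$. Rescale it and apply Lemma 3. Taking real parts preserves the inequality, because $\Sigma$ is real. The resulting experiment has length $5N\le CD/\varepsilon^4$, meets $\Sigma$, and has energy at most
$$\frac{(1+3\alpha)(1+\alpha)}{1-\alpha}\le1+\varepsilon.$$
Both claims follow from (3), the second by letting $\varepsilon\to0$. ∎

## 4 Optimality of the Length

Choose $\vartheta$ and $j$ attaining the maximum in Definition 1. Put $s=\sigma_j(R(\vartheta))$, so that $D=js$. Distances between frequencies are taken modulo one. Define
$$\mathcal J=\{\theta:|\theta-\vartheta|\le2/s\},\qquad S_{\mathcal J}=\int_{\mathcal J}HH^*,\qquad d(\theta)=1-e_\theta/e_\vartheta.$$
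Note that $4|\theta-\vartheta|\le|d(\theta)|\le2\pi|\theta-\vartheta|$.

**Lemma 7.** $S_{\mathcal J}$ has at least $j$ eigenvalues in $[\frac34,1]$.

*Proof.* There is a $j$-dimensional subspace whose unit vectors $y$ satisfy $\|y^*(I-e_\vartheta F)\|\le1/s$. For these vectors, $\|y^*G\|^2=1-\|y^*F\|^2\le2/s$, and
$$d(\theta)\,y^*H=y^*G-(e_\theta/e_\vartheta)\,y^*(I-e_\vartheta F)H.$$
Outside $\mathcal J$ we have $|d|\ge8/s$ and $\int_{\mathcal J^c}|d|^{-2}\le s/16$. Hence
$$\|y^*H\|_{L^2(\mathcal J^c)}\le8^{-1/2}+8^{-1}<\tfrac12.$$
Since $\int HH^*=I$, the min–max principle completes the proof. ∎

### 4.1 The price of a shorter experiment

**Theorem 2 (Lower bound).** For every system satisfying Assumption 1, there is a requirement $\Sigma\ne0$ such that, for all $L$,
$$\mathcal E_L(\Sigma)\ge c\,(D/L)^2\,\mathcal E_\infty(\Sigma).$$
Consequently, the answer to Problem 1(a) lies between $cD$ and $CD$.

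*Proof.* Let the columns of $U$ be $j$ leading orthonormal eigenvectors of $S_{\mathcal J}$. Put $f=U^*H$, and let $\Pi(\theta)$ project onto the range of $f(\theta)^*$. Choose
$$\Sigma=\operatorname{Re}\int_{\mathcal J}H\Pi H^*.$$
We have $\operatorname{rank}\Pi\le j$ and $\overline{H(\theta)}=H(-\theta)$. Theorem 1 and Lemma 7 therefore give
$$\mathcal E_\infty(\Sigma)=\mathcal N(\Sigma)\le4j/s,\qquad U^*\Sigma U\succeq\tfrac12U^*S_{\mathcal J}U\succeq\tfrac38I.\tag{9}$$

Let $\mathcal J'=\{|\theta-\vartheta|\le4/s\}$. A unit vector $y$ in the range of $U$ equals $S_{\mathcal J}y'$ for some $y'$ with $\|y'\|\le\frac43$. Thus
$$y^*H(\theta)=\int_{\mathcal J}y'^*H(\theta')\,H(\theta')^*H(\theta)\,d\theta'.$$
Outside $\mathcal J'$, apply Cauchy–Schwarz and Lemma 1(iv). Inside $\mathcal J'$, use $\|H\|_\infty^2\le2js$. This yields
$$\|d(\theta)f(\theta)\|^2\le\begin{cases}C/s,&\theta\notin\mathcal J',\\Cj/s,&\theta\in\mathcal J'.\end{cases}\tag{10}$$

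Since $\mathcal E_L\ge\mathcal E_\infty$, it suffices to treat $L\le c_0D$ for a small absolute constant $c_0$. Take an experiment of length $L$ and energy $\mathcal E$ that meets $\Sigma$, and extend its input by zero. Let $\hat u(\theta)=\sum_tu(t)e_\theta^t$ and $\xi(t)=e_\vartheta^tU^*z(t)$. Then
$$g(t):=\xi(t)-\xi(t-1)=\int d(\theta)f(\theta)\hat u(\theta)\,e^{2\pi i(\theta-\vartheta)t}\,d\theta.$$
Let $\Xi$ and $\mathsf G$ have columns $\xi(t)$ and $g(t)$ for $0\le t<L$, and put $k=\lfloor(j-1)/3\rfloor$.

By (10), the frequencies outside $\mathcal J'$ contribute to $\mathsf G$ a matrix of squared Frobenius norm at most $C\mathcal E/s$.

On $\mathcal J'$, replace the exponential by the first $k$ terms of its Taylor series. This produces a matrix of rank at most $k$. Since $L/s\le c_0j$, the Taylor remainder is at most $(8\pi L/s)^k/k!\le2^{-k}$ when $c_0$ is small. By (10) and Cauchy–Schwarz, the squared Frobenius error is at most
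$$L\cdot4^{-k}\cdot\frac8s\cdot\frac{Cj\mathcal E}s\le Cj^24^{-k}\frac{\mathcal E}s\le\frac{C\mathcal E}s.$$
Thus $\mathsf G$ is within squared Frobenius distance $C\mathcal E/s$ of a matrix of rank at most $k$. It follows that $\sigma_{2k+1}(\mathsf G)^2\le C\mathcal E/(sj)$.

Because the system starts from rest, $\Xi=\mathsf G\mathsf S$, where $\mathsf S$ is the $L\times L$ upper triangular matrix of ones. Its singular values are
$$\sigma_l(\mathsf S)=\Big(2\sin\frac{(2l-1)\pi}{4L+2}\Big)^{-1}\le\frac{2L}l.$$
Since $3k+1\le j$, (9) and the product inequality for singular values give
$$\tfrac38\le\sigma_j(\Xi)^2\le\sigma_{2k+1}(\mathsf G)^2\,\sigma_{k+1}(\mathsf S)^2\le\frac{C\mathcal EL^2}{sj^3}.$$
Hence $\mathcal E\ge c(j/s)(D/L)^2$, and (9) completes the proof. ∎

### 4.2 The length in terms of the poles

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and put
$$\kappa=m+\max_{|\zeta|=1}\sum_{l=1}^n\frac{1-|\lambda_l|^2}{|\zeta-\lambda_l|^2}.$$
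Sums of this form also appear in variance formulas for frequency-response estimates [17].

**Theorem 3 (Pole formula).** Under Assumption 1,
$$\frac\kappa{2(1+\ln m)}\le D\le6\kappa.$$

*Proof.* Lemma 1(i) shows that $\kappa=\max_\theta\operatorname{tr}HH^*$. Since $HH^*\preceq R+R^*$ and $HH^*$ has rank at most $m$,
$$\operatorname{tr}HH^*\le2\sum_{l\le m}\sigma_l(R)\le2D(1+\ln m).$$
Conversely, Lemma 7 gives $\frac34j\le\operatorname{tr}S_{\mathcal J}\le4\kappa/s$. ∎

If $A$ has spectral radius $\rho$, length $C(m+n/(1-\rho))$ therefore suffices in Problem 1(a). This holds however non-normal $A$ is, and however weakly controllable the system is.

### 4.3 Special cases arising from the framework

**Corollary 1 (Unstable plants).** Let $(A,B)$ be controllable, with any spectrum. Charge each experiment $\sum_t(x^\top Q_xx+u^\top Q_uu)$, where $Q_x,Q_u\succ0$, including the optimal cost of regulation after it ends. Let $X$ be the stabilizing Riccati solution, $K_*$ the optimal gain, and $\Psi=Q_u+B^\top XB$. Then the inequalities of Theorems 1 and 2 hold for this cost, with the density $D$ of $(A+BK_*,B\Psi^{-1/2})$.

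*Proof.* Completing squares shows that the cost is $\sum_{t<L}\|v(t)\|^2$, where $v=\Psi^{1/2}(u-K_*x)$. The change from $(x,u)$ to $(x,v)$ is linear and invertible. ∎

**Corollary 2 (Input–output data).** Under Assumption 1, consider input–output Hankel matrices of depth $h$ for any linear output, with signals set to zero at negative times. The Hankel Gram matrix of any data set is dominated by that of one experiment of length at most $C(\kappa+mh)/\varepsilon^4$, using at most $1+\varepsilon$ times the energy.

*Proof.* Each column is a fixed linear function of $(x(t-h+1),u(t-h+1),\dots,u(t))$. This vector is $z(t)$ for the plant with an input delay of $h-1$ steps. That plant is controllable and has $m(h-1)$ additional poles at zero. Apply Theorems 1 and 3. ∎

## 5 From the Similar System to the True System

Let the similar system satisfy Assumption 1, and let $A_T$ be Schur stable. The true system may now be disturbed:
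$$x(t+1)=A_Tx(t)+B_Tu(t)+w(t),\qquad x(0)=0.$$
Labels $S$ and $T$ indicate the system to which a quantity belongs. With suprema over $|\zeta|=1$, define
$$\delta=\big\|W_S^{-1/2}\big[(\zeta I-A_T)^{-1}B_T-(\zeta I-A_S)^{-1}B_S\big]\big\|_\infty,\qquad\gamma=\big\|W_S^{-1/2}(\zeta I-A_T)^{-1}\big\|_\infty.$$
The mismatch $\delta$ tends to zero with the parameter distance used in [1].

**Theorem 4 (Transfer).** Let $0<\varepsilon\le\frac15$ and $\Sigma\succeq0$. There is an input of length at most $CD_S/\varepsilon^4$, depending only on $\varepsilon$, $\Sigma$ and the similar system, with the following properties for every stable true system with $\delta\le\varepsilon/(3\sqrt m)$.

(i) The true data meet $\Sigma$ for every disturbance with $\gamma\|w\|_2\le\frac\varepsilon2\sqrt{\mathcal E_\infty^S(\Sigma)/m}$. In particular, (2) holds with $\omega=\|w\|_2$.

(ii) The energy is at most $(1+\varepsilon)^4\mathcal E_\infty^T(\Sigma)$.

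(iii) The true system is controllable, and $D_S\le CD_T$.

*Proof.* Use the normalized coordinates of the similar system for both plants. Put $a=\mathcal E_\infty^S(\Sigma)$, and apply Theorem 1 to the similar system with the requirement
$$(1+\varepsilon)\Big(\Sigma+\frac{\varepsilon a}mI\Big).$$
Since $\mathcal N$ is subadditive and $\mathcal N(I)\le m$, the energy is at most $(1+\varepsilon)^3a\le2a$. The two data matrices satisfy
$$\|Z_T-Z_S\|_F\le\delta\sqrt{2a}+\gamma\|w\|_2\le\varepsilon\sqrt{a/m}.$$
Therefore
$$Z_TZ_T^\top\succeq\frac{Z_SZ_S^\top}{1+\varepsilon}-\frac{\|Z_T-Z_S\|^2}\varepsilon I\succeq\Sigma,$$
which proves (i).

If $\|YH_S\|_\infty\le1$, then $YY^*=\int YH_SH_S^*Y^*\preceq I$, so $\|YH_T\|_\infty\le1+\delta$. The argument for (3) gives
$$a=\mathcal N_S(\Sigma)\le(1+\delta)^2\mathcal E_\infty^T(\Sigma)\le(1+\varepsilon)\mathcal E_\infty^T(\Sigma).$$
This proves (ii). So far we have used only $\varepsilon\le\frac14$.

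The triangle inequality in $L^2$ gives $W_T\succeq(1-\delta)^2W_S\succ0$. With the two systems exchanged, the mismatch is thus at most $\delta/(1-\delta)\le1/(12\sqrt m)$. Apply (i) and (ii) in that direction, with $\varepsilon=\frac14$ and $w=0$. They give $\mathcal E_L^S\le3\mathcal E_\infty^S$ for all requirements at a length $L\le CD_T$. Theorem 2 then proves (iii). ∎

**Remark 1.** A fixed input cannot achieve this without some knowledge of the plant (compare [11]). Given an input of length $L\le mn$, the equations $\sum_{l=1}^nb_l^\top u(t-l)=0$, $1\le t<L$, have a nonzero solution. Shifting indices makes $b_n\ne0$. The plant
$$x_l(t+1)=x_{l+1}(t)+b_l^\top u(t),\qquad x_{n+1}=0,$$
is then controllable, but the first row of its data matrix vanishes. All its poles are zero, so $D\le6(n+m)$.

## 6 Numerical Implementation

The fixed point and Lemma 6 can both be avoided at the price of a logarithm. Let $\mathsf E(\Gamma)$ be the value of the semidefinite program
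$$\text{minimize }|\mu|\quad\text{subject to}\quad\mathcal I(\mu)\succeq\Gamma,\quad\mu_k\succeq0.\tag{11}$$

**Algorithm 1.**

1. Set $\alpha=\varepsilon/10$, $N=\lceil10^6D/\alpha^2\rceil$, $\beta=\alpha\mathsf E(\Sigma)/(2m)$ and $\Gamma=\Sigma+\beta I$.
2. Solve (11) for $\mu$.
3. Run (5) for two laps from $P_0=0$, with $\mu_k=0$ on the second lap. At each step release $Q_k=p_kv_kv_k^*$, where $(p_k,v_k)$ is a leading eigenpair of $\tilde P_k$.
4. Store the two simple spectra and subtract their information from $\Gamma$. Unless $\Gamma\preceq\beta I$, return to step 2.
5. Assemble the stored spectra by Lemma 3.

**Theorem 5 (Explicit design).** Under Assumption 1, and for $0<\varepsilon\le1$, Algorithm 1 stops after at most $C\log(2D)$ rounds. Its experiment meets $\Sigma$, has energy at most $(1+\varepsilon)\mathcal E_\infty(\Sigma)$, and has length at most $C\varepsilon^{-2}D\log(2D)$.

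*Proof.* On the second lap, the rank of $P_k$ falls by one at each step until it is zero. Since $N>m$, the sweep is closed. The number of eigenvalues above $h$ falls by at most one per step, and it is zero whenever $p_k\le h$. The sweep is therefore $N$-thin, with $\sum_kp_k=|\mu|$.

By (6) and Lemma 5, each round multiplies $\mathsf E(\Gamma)$ by at most $10^3\sqrt{D/N}\le\alpha$. Initially $\mathsf E(\Gamma)\le(1+\alpha)\mathsf E(\Sigma)$, because $\mathsf E(I)\le2m$. Also $\Gamma\preceq2D\,\mathsf E(\Gamma)I$. Hence the algorithm stops by round $r$ if $\alpha^{r-1}\le1/(8mD)$. As $m\le2D$, this bounds the number of rounds.

On termination, the stored information is at least $\Sigma$. By Lemmas 2 and 3, the length is at most $10rN$ and the energy is at most
$$\frac{(1+\alpha)^3}{1-\alpha}\,\mathcal N(\Sigma)\le(1+\varepsilon)\mathcal E_\infty(\Sigma).\qquad∎$$

## 7 Illustrative Examples

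Let $\bar A=W^{-1/2}AW^{1/2}$. The matrix $I-e_\theta F$ is $\operatorname{diag}(I-e_\theta\bar A,I)$ multiplied by a matrix whose norm and inverse norm are at most two. Hence
$$D\asymp m+\max_{\theta,j}\,j\,\sigma_j\big((I-e_\theta\bar A)^{-1}\big).$$
When $A$ is diagonal and $B=I$, we have $\bar A=A$. For $\tau\ge n$, this formula gives the first two rows below, and Theorem 3 gives the third.

| $A$ | $B$ | Order of the length in Problem 1(a) |
|---|---|---|
| $(1-1/\tau)I$ | $I$ | $n\tau$ |
| $\operatorname{diag}(1-l/\tau)_{l=1}^n$ | $I$ | $\tau$ |
| $\operatorname{diag}(1-l/\tau)_{l=1}^n$ | $(1,\dots,1)^\top$ | $\tau\log(n+1)$ |

The three plants have the same slowest pole, and each can be identified from at most $2n$ exact samples. Their required lengths nevertheless differ. The last two have identical poles, so the logarithm in Theorem 3 cannot be removed.

## 8 Conclusion and Future Work

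For stable, controllable systems started from rest, the mode density $D$ plays the role for energy-efficient identification that $n+m$ plays for exact identification. A length of order $D$ suffices for every requirement and is necessary for some. A sufficiently similar system is enough to design the experiment.

Our constants are large, and we do not claim that the dependence on $\varepsilon$ is optimal. Amplitude constraints and excitation supplied by stochastic disturbances are not treated. An efficient design without the factor $\log(2D)$ also remains to be found.

## Appendix

### A.1 Proof of Lemma 1

(i) Multiplying the first identity by $I-e_\theta F$ on the left and by its adjoint on the right turns it into $GG^\top=I-FF^\top$. Parseval's identity gives
$$\int HH^*=\sum_kF^kGG^\top(F^\top)^k=I.$$
The bounds involving $D$ follow from $\frac12\le\sigma_\Lambda(R)\le\sigma_1(R)\le D$. Finally, $\|Y\|_F^2=\int\|YH\|_F^2\le m\|YH\|_\infty^2$.

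(ii) The input $u(-k)=G^\top(F^\top)^kz$, $k\ge0$, has energy $\|z\|^2$ and reaches $z$ at time zero. The subsequent output is $YF^tz$. Hence
$$X:=\sum_{t\ge0}(F^\top)^tY^*YF^t=\int O^*O\preceq I.$$
The equation $X-F^\top XF=Y^*Y$ gives $O^*O=XR+R^*X-X$, which implies the pointwise bound.

(iii) For a unit vector $y$, put $a^2=\int\|R^*y\|^2=\sum_t\|(F^\top)^ty\|^2$. Then
$$a^2=\sum_k(k+1)\|G^\top(F^\top)^ky\|^2=\int y^*RHH^*y\le a\|H\|_\infty.$$
Thus $a^2\le2D$. The sequence $\|(F^\top)^ty\|$ is nonincreasing, so $\|F^t\|^2\le\frac12$ for $t=\lceil4D\rceil$. The $t$-step Gramian $I-F^t(F^\top)^t$ is therefore at least $\frac12I$. Steering costs at most $2\|z'-F^tz\|^2$.

(iv) Complete $[F\ G]$ to an orthogonal matrix. For $z=H(\theta)v$, it maps $(e_\theta z,v)$ to some $(z,y)$, and necessarily $\|y\|=\|v\|$. Define $z',y'$ in the same way from $\theta',v'$. Preservation of inner products gives
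$$(1-\bar e_{\theta'}e_\theta)\,z'^*z=v'^*v-y'^*y.$$
The right side has modulus at most $2\|v\|\|v'\|$. ∎

### A.2 Proof of Lemma 6

We use two published results.

* [13, Theorem 1.4] Let $X_l$ be finitely many independent complex random vectors with finite support, such that $\sum_l\mathbb EX_lX_l^*=I$ and $\mathbb E\|X_l\|^2\le b$. Then some outcome satisfies $\|\sum_lX_lX_l^*\|\le(1+\sqrt b)^2$.
* [18, Section 1.3] Every complex square matrix is unitarily similar to one with constant diagonal.

Choose $g$ with $2^g\ge m$, and write $Q_k=E_kE_k^*$, where $E_k$ has $2^g$ columns. Apply the second result to
$$E_k^*E_k+iE_k^*H_k^*S^\dagger H_kE_k.$$
This gives $Q_k=2^{-g}\sum_lv_{kl}v_{kl}^*$, where
$$\|v_{kl}\|^2=\operatorname{tr}Q_k,\qquad\|y_{kl}\|^2\le\beta,\qquad y_{kl}:=(S^\dagger)^{1/2}H_kv_{kl}.$$
Any choice of one $l$ for each $k$ therefore preserves the energy.

Work on the range of $S$. We halve the candidates repeatedly. When $2^r$ candidates remain for each $k$, put $S_r=2^{-r}\sum y_{kl}y_{kl}^*$, summed over those candidates. Initially $S_g=I$.

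Suppose that $r\ge1$ and $S_r\succeq\frac12I$. For each $k$, split the vectors $2^{-r/2}S_r^{-1/2}y_{kl}$ into pairs $(a,b)$. For each pair, independently choose one of the four vectors
$$\sqrt2\,(a,\pm b),\qquad\sqrt2\,(b,\pm a)$$
uniformly at random. Their second moments sum to the identity, and their squared norms are at most $\chi_r^2:=8\beta2^{-r}\le1$.

By the first result, there is an outcome for which both diagonal blocks of the sum of outer products are at most $(1+\chi_r)^2I$. These two blocks add up to $2I$, so each is at least $(1-3\chi_r)I$. Keeping the candidates placed in the first block gives
$$S_{r-1}\succeq(1-3\chi_r)S_r.$$
Since $3\sum_{r\ge1}\chi_r\le21\sqrt\beta\le\frac12$, the induction continues down to $S_0\succeq(1-21\sqrt\beta)I$. The surviving vectors $v_{kl}$ define $Q'$. ∎
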